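# Approximation thresholds for the $l_\infty$ inverse maximum flow problem with a noisy or partially observed flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse maximum flow problem under the $l_\infty$ norm is easy when the flow is known exactly on all $m$ arcs. We determine how well it can be approximated in polynomial time when the flow is measured imperfectly, assuming P ≠ NP.

Suppose that lower and upper bounds may both be modified. If a correction of the readings costs $1/\theta$ times as much as an equal change of a bound, the best possible ratio is exactly $1+2\theta$. It is exactly $1+\theta$ when the readings form a flow. If only the flow value and the flow on some arcs are known, and these data extend to a feasible flow, the best ratio is exactly $\beta$ on the instances whose unobserved arcs have no bond with more than $\beta$ edges.

If only capacities may be modified, noisy data admit ratio $O(m)$ but not $m^{1-\varepsilon}$, and partial data do not admit ratio $2^m$. Unless NP = RP, the barrier $m^{1-\varepsilon}$ persists for a true maximum flow read with independent Gaussian errors, although error $O(\sqrt{\log m})$ is then attainable in exponential time.

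**Keywords.** Inverse combinatorial optimization, maximum flow, noisy data, partial inverse problem, hardness of approximation.

**Mathematics Subject Classification.** 90C27, 90C35, 68Q17.

## 1. Introduction

In inverse optimization a solution is observed and believed to be optimal, and one looks for the smallest correction of the parameters that makes it so. Surveys are given in [4, 10]. For maximum flow, Yang *et al.* [12] reduced the $l_1$ version to a minimum cut problem.

Deaconu [6] solved the $l_\infty$ version in $O(m\log n)$ time, for $n$ nodes and $m$ arcs. He treated the case where only capacities change (IMF∞) and the case where lower bounds change too (IMF∞2). Both are bottleneck problems of the kind studied in [8].

These methods need the exact flow on every arc. An observed flow, however, has measurement errors, and some arcs may not be measured at all.

Aswani *et al.* [3] showed that inverse optimization with noisy data is NP-hard for general convex programs, and gave statistically consistent estimators. Problems where only part of the solution is known are called partial inverse problems. Gassner [9] proved strong NP-hardness for the partial inverse minimum cut problem under the $l_1$ norm; see also [13]. We know of no earlier approximation threshold for inverse maximum flow with either kind of data.

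In this paper the following thresholds are established, assuming P ≠ NP. The parameter $\theta>0$ is the scale of the measurement errors. The parameter $\beta$ is the largest size of a bond (a minimal nonempty edge cut) in the graph of unobserved arcs.

| Data | Both bounds may change | Only capacities may change |
|---|---|---|
| Noisy, the readings form a flow | $1+\theta$ | $O(m)$, but not $m^{1-\varepsilon}$ |
| Noisy, arbitrary readings | $1+2\theta$ | $O(m)$, but not $m^{1-\varepsilon}$ |
| Partial, with known value, extendable to a feasible flow | $\beta$ | not $2^m$, even for $\beta=2$ |

Each ratio in the middle column is attained by repairing the data and then running the algorithm of [6]. No polynomial time method has a smaller constant ratio. So the two models, which are equally easy on exact data, behave very differently on measured data.

The strongest result (Th. 6.3) shows that the difficulty of the capacity model does not come from adversarial errors. Unless NP = RP, it remains when a true maximum flow is read with independent random errors. The proof hides the route of the flow in a parity of random bits. Hiding a bit in this way from noisy measurements is a known technique in cryptography [5].

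Section 2 defines the problems. Section 3 gives the algorithm and Section 4 an example. Sections 5 and 6 prove the lower bounds for the two models.

## 2. The problems with noisy and partial data

Let $G=(N,A,l,c,s,t)$ be a network with $m$ arcs and rational bounds $0\le l\le c$. Parallel arcs are allowed. A *flow* is a vector $f\ge0$ that is balanced at every node other than $s$ and $t$. Its value $v(f)$ is the net outflow of $s$. It is *feasible* if $l\le f\le c$.

A *cut* is a set $S\subset N$ with $s\in S$ and $t\notin S$. The arcs leaving $S$ are *forward* and those entering $S$ are *backward*. A feasible flow is maximum if and only if, for some cut, it equals the upper bound on the forward arcs and the lower bound on the backward arcs [1].

An *explanation* is a triple $(f,\bar l,\bar c)$ such that $0\le\bar l\le f\le\bar c$ and $f$ is a maximum flow for the bounds $\bar l,\bar c$. Unlike [6], we put no separate limits on the changes of individual bounds.

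For **noisy data**, fix a rational $\theta>0$. A vector $h\in\mathbb Q^A$ of readings is given. The problem NIMF∞2 is

$$
\begin{cases}
\min\ \max\{\|l-\bar l\|_\infty,\ \|c-\bar c\|_\infty,\ \|f-h\|_\infty/\theta\}\\
(f,\bar l,\bar c)\text{ is an explanation.}
\end{cases}\tag{1}
$$

For **partial data**, we are given a set $A_0\subseteq A$ of observed arcs, readings $h\in\mathbb Q^{A_0}$ and a value $v$. We assume that some feasible flow of value $v$ agrees with $h$ on $A_0$. The problem PIMF∞2 is

$$
\begin{cases}
\min\ \max\{\|l-\bar l\|_\infty,\ \|c-\bar c\|_\infty\}\\
(f,\bar l,\bar c)\text{ is an explanation},\quad v(f)=v,\quad f=h\text{ on }A_0.
\end{cases}\tag{2}
$$

Let $U$ be the undirected multigraph on $N$ formed by the unobserved arcs. We write $\beta$ for the largest number of edges in a bond of $U$, with $\beta=1$ if there is no bond.

The problems NIMF∞ and PIMF∞ are (1) and (2) with $l=\bar l=0$. In them only the capacities change. In all four problems we call the objective value the *cost*.

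For a flow $f$ and a cut $S$, define the *defect* of an arc $e$ by

$$
\Delta_{f,S}(e)=
\begin{cases}
|c(e)-f(e)|,& e\text{ forward},\\
|f(e)-l(e)|,& e\text{ backward},\\
\operatorname{dist}(f(e),[l(e),c(e)]),&\text{otherwise.}
\end{cases}\tag{3}
$$

**Lemma 2.1** (explanations and cuts). *Every explanation $(f,\bar l,\bar c)$ has a cut $S$ such that*

$$\max\{|l(e)-\bar l(e)|,\ |c(e)-\bar c(e)|\}\ge\Delta_{f,S}(e)\quad\text{for all }e\in A.$$

*Conversely, every flow $f$ and cut $S$ give an explanation for which equality holds. For $l=\bar l=0$ both statements hold with $S$ restricted to the cuts whose backward arcs carry no flow.*

*Proof.* For the first statement take a cut that certifies the maximality of $f$.

For the converse, start from $\bar l=\min(l,f)$ and $\bar c=\max(c,f)$. Then set $\bar c=f$ on the forward arcs and $\bar l=f$ on the backward arcs. The cut $S$ certifies that $f$ is maximum, and equality follows from $l\le c$. If $l=0$ and the backward arcs carry no flow, then $\bar l=0$. □

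We may therefore describe explanations by pairs $(f,S)$. For a fixed cut each problem is a linear program, so the optimum is attained whenever the problem has a solution.

## 3. Approximation algorithm

Let $f$ be fixed. Give each arc $e$ the weight $\max\{c(e)-f(e),0\}$, and give its reverse the weight $\max\{f(e)-l(e),0\}$. Then $\|\Delta_{f,S}\|_\infty$ is the larger of two numbers: the greatest weight leaving $S$, and the greatest violation of a bound by $f$.

The second number does not depend on $S$. So a best cut is found as in [6]: insert the weighted arcs in descending order, and take the set reachable from $s$ just before $t$ becomes reachable. If $t$ never does, take the final reachable set.

The algorithm is:

```
1. If the data are noisy then
      find a flow f that minimizes ||f − h||∞;
   else
      find any feasible flow f of value v with f = h on A0;
2. Find a cut S that minimizes the largest defect of f;
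3. If the problem is NIMF∞ then
      decompose f into paths and cycles;
      subtract from f those that use a backward arc of S;
4. Return the explanation given by (f, S).
```

Step 1 is a linear program, so the running time is polynomial.

**Theorem 3.1** (ratios of the algorithm). *The algorithm has approximation ratio*

*(a) $1+2\theta$ for NIMF∞2, and $1+\theta$ if $h$ is a flow;*

*(b) $\beta$ for PIMF∞2;*

*(c) $O(m)$ for NIMF∞, with a constant depending on $\theta$.*

*Proof.* Let $(f^*,S^*)$ be optimal, with cost $z$, and let $f$ be the flow found in Step 1.

(a) We have $\|f-h\|_\infty\le\|f^*-h\|_\infty\le\theta z$. Hence $\|f-f^*\|_\infty\le2\theta z$. If $h$ is a flow, then $f=h$ and this distance is at most $\theta z$. Each expression in (3) is 1-Lipschitz in $f(e)$, so

$$\|\Delta_{f,S}\|_\infty\le\|\Delta_{f,S^*}\|_\infty\le z+\|f-f^*\|_\infty.\tag{4}$$

Both ratios follow.

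(b) We first split the edges of $U$ crossing $S^*$ into bonds. For such an edge, let $C$ be the component of $U[S^*]$ containing one of its ends. Let $D$ be the component of $U-C$ containing the other end, and let $B$ be the set of edges of $U$ with exactly one end in $D$.

Every edge of $B$ joins $C$ to a node of $D$ outside $S^*$, so it determines the same pair $(C,D)$. Both $D$ and the rest of its component in $U$ are connected. Thus the sets $B$ are bonds, and they partition the crossing edges.

The vector $f-f^*$ vanishes on $A_0$ and is balanced at every node, since the two flows have the same value. Its net flow into $D$ is therefore zero. The arcs of $B$ entering $D$ are forward and those leaving $D$ are backward. So the sum

$$\sum_{e\in B\text{ forward}}(c(e)-f(e))+\sum_{e\in B\text{ backward}}(f(e)-l(e))$$

does not change when $f$ is replaced by $f^*$. Since $f$ is feasible, its terms are the defects of $f$. Hence

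$$\sum_{e\in B}\Delta_{f,S^*}(e)\le\sum_{e\in B}\Delta_{f^*,S^*}(e).\tag{5}$$

The right side is at most $\beta z$. On observed arcs the two flows have the same defect. On the remaining arcs the defect of $f$ is zero. Thus $\|\Delta_{f,S}\|_\infty\le\beta z$.

(c) Let $\rho=\|\Delta_{f,S}\|_\infty$ after Step 2. As in (4), $\rho\le(1+2\theta)z$. Each backward arc carries at most $\rho$, so Step 3 subtracts paths and cycles of total weight at most $m\rho$. The resulting flow $f'$ is zero on the backward arcs and satisfies

$$\|\Delta_{f',S}\|_\infty\le(m+1)\rho,\qquad \|f'-h\|_\infty/\theta\le z+m\rho/\theta .\qquad\square$$

## 4. Numerical example

Consider PIMF∞2 on the nodes $s=1,2,3,4=t$, with $v=4$ and the following arcs.

| Arc | $l$ | $c$ | Reading |
|---|---|---|---|
| $(1,2)$ | 0 | 10 | 4 |
| $(2,3)$, two copies | 1 | 1 | none |
| $(2,4)$ | 0 | 5 | none |
| $(3,4)$ | 0 | 5 | none |

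Here $\beta=3$. The only feasible completion sends 1 on each copy of $(2,3)$ and 2 on each of $(2,4)$ and $(3,4)$. The cuts $\{1\}$ and $\{1,3\}$ have largest defect 6, and the other two cuts have largest defect 3. The algorithm returns cost 3.

If all 4 units are sent on $(2,4)$ instead, the cut $\{1,2\}$ has three arcs of defect 1. So the ratio $\beta$ is reached. The next section shows that finding such improvements is NP-hard.

## 5. Hardness when lower and upper bounds can be modified

All our reductions start from the following *$K$-exclusion problem*. There are variables with values in $\{1,\dots,k\}$. An *atom* $(x,i)$ is true when the variable $x$ has value $i$. An instance is a list of $q$ *clauses*, each a list of $K$ atoms. It is

- *positive* if some assignment makes at most one atom of each clause true;
- *negative* if every assignment makes all the atoms of some clause true.

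We use the Label Cover theorem [2, 11]. An instance of Label Cover is a bipartite graph $(X,Y,E)$ with a map $\pi_e:\{1,\dots,k\}\to\{1,\dots,k\}$ for each edge. A labelling $\sigma$ satisfies the edge $e=xy$ if $\pi_e(\sigma(x))=\sigma(y)$. For every $\eta>0$ there is a $k$ for which it is NP-hard to distinguish the instances where some labelling satisfies all edges from those where every labelling satisfies less than a fraction $\eta$ of them.

The next lemma is a routine consequence. Arguments of this type are used, for example, in [7].

**Lemma 5.1** (hardness of exclusion). *For every $K\ge2$ there is a $k$ such that distinguishing positive from negative instances of $K$-exclusion is NP-hard.*

*Proof.* Take $\eta=1/K$, and let the variables be the nodes of $X$. Consider any $K$ edges $e_j=x^jy$ with a common end $y\in Y$, and any labels $i_j$ whose images $\pi_{e_j}(i_j)$ are pairwise distinct. For each such choice form the clause $((x^1,i_1),\dots,(x^K,i_K))$. There are at most $(k|E|)^K$ clauses.

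If $\sigma$ satisfies all edges, a true atom has $\pi_{e_j}(i_j)=\sigma(y)$. So each clause has at most one true atom.

Conversely, suppose that some assignment makes no clause entirely true. Then the edges at each $y$ map the assigned labels to at most $K-1$ values. Labelling each $y$ with its most frequent value satisfies at least a fraction $1/(K-1)>\eta$ of the edges. □

By repeating clauses we may assume that $q$ exceeds any fixed constant.

Our networks share a common *frame*. Each variable $x$ has nodes $x_1,\dots,x_{k-1}$, and we put $x_0=s$ and $x_k=t$. Each clause has its own nodes $a_j,b_j$ for $j=1,\dots,K$. If its $j$-th atom is $(x,i)$, we add the arcs $(x_{i-1},a_j)$ and $(b_j,x_i)$. These arcs are called *wires*. They have lower bound 0, reading 0 and a capacity $W$ chosen later.

**Lemma 5.2** (cuts of the frame).

*(a) Every assignment gives a cut $S$ of the frame with the following properties. No wire crosses $S$. For a true atom, $a_j\in S$ and $b_j\notin S$. For a false atom, $a_j$ and $b_j$ are on the same side.*

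*(b) If the instance is negative and a cut $S$ has no forward wire, then some clause has $a_j\in S$ and $b_j\notin S$ for all $j$.*

*Proof.* (a) Put $x_i$ in $S$ exactly when $i$ is less than the value of $x$. Put $a_j$ on the side of $x_{i-1}$, and $b_j$ on the side of $x_i$.

(b) Give $x$ the least value $i$ such that $x_i\notin S$. Some clause is entirely true. For each of its atoms $(x,i)$ we have $x_{i-1}\in S$ and $x_i\notin S$. The two wires then force $a_j\in S$ and $b_j\notin S$. □

**Theorem 5.3** (thresholds for noisy data). *Fix a rational $\theta>0$ and $\varepsilon>0$. It is NP-hard to approximate NIMF∞2 within $1+2\theta-\varepsilon$. When $h$ is a feasible flow, it is NP-hard to approximate it within $1+\theta-\varepsilon$. Both statements hold for networks with $l=0$.*

*Proof.* Let $K\ge2$ and $L\ge1$ be integer constants. Put

$$D=2\theta L,\qquad F=\lceil D/\min\{1,\theta\}\rceil,\qquad W=1+(1+\theta)(1+2\theta).$$

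For each clause add to the frame two nodes $u,w$ and the following arcs, with $j=1,\dots,K$. All lower bounds are zero.

| Arcs | Copies of each | Capacity | Reading |
|---|---|---|---|
| $(s,u)$, $(w,t)$ | 1 | $D$ | $D$ |
| $(u,a_j)$, $(b_j,w)$ | $F$ | 1 | $D/(2F)$ |
| $(a_j,b_j)$ | $L$ | $1+2\theta$ | $\theta$ |

We call the arcs in the last row *test arcs*. For $K=2$ the readings form a feasible flow.

Suppose that the instance is positive. Take the cut of Lemma 5.2(a), with each $u$ inside and each $w$ outside. In each clause choose the index $j$ of the true atom, or any index if there is none. Send $D$ units along $s,u,a_j,b_j,w,t$, split equally among parallel arcs.

No arc is backward. A forward test arc carries $2\theta$ and has defect 1. The arcs of capacity 1 carry 0 or $D/F\le\min\{1,\theta\}$, so their defects are at most 1. All other defects are zero. On every arc the flow is within $\theta$ of the reading. The cost is therefore at most 1.

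Suppose that the instance is negative, and let $(f,S)$ have cost $z\le1+2\theta$. A wire carries at most $\theta z$, so a forward wire would have defect at least $W-\theta z>z$. By Lemma 5.2(b), all $KL$ test arcs of some clause are forward.

These are the only arcs leaving $\{u,a_1,\dots,a_K\}$. The arcs entering this set are $(s,u)$ and $K$ wires, which together carry at most $D+(K+1)\theta z$. So some test arc of the clause carries at most $2\theta/K+2\theta z/L$. Its defect gives

$$z\ \ge\ 1+2\theta-\frac{2\theta}{K}-\frac{2\theta(1+2\theta)}{L}.$$

This bound also holds when $z>1+2\theta$. Taking $K$ and $L$ large proves the first statement. Taking $K=2$ and $L$ large proves the second. □

**Theorem 5.4** (threshold for partial data). *For every integer $\beta\ge2$, it is NP-hard to distinguish optimum at most 1 from optimum at least $\beta$ among the instances of PIMF∞2 whose largest bond has $\beta$ edges.*

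*Proof.* Take $K=2$, $L=\beta-1$ and $W=\beta$. The wires are observed. For each clause add a node $w$ and the following arcs.

| Arcs | Copies of each | Bounds | Reading |
|---|---|---|---|
| $(s,a_1)$, $(b_1,t)$ | 1 | $[2L,2L]$ | $2L$ |
| $(a_1,a_2)$, $(b_2,b_1)$ | $L$ | $[1,1]$ | none |
| $(a_1,w)$, $(a_2,w)$, $(w,b_1)$, $(w,b_2)$ | 1 | $[0,2L+1]$ | none |

We call the arcs in the last row *spokes*. Let $v=2Lq$. A feasible completion puts 1 on each arc of the second row and $L$ on each spoke. Each block of $U$ that has edges is a triangle with one side repeated $L$ times. So the largest bond has $L+1=\beta$ edges.

Suppose that the instance is positive, and start from the cut of Lemma 5.2(a). In each clause proceed as follows.

- If $a_1,a_2\in S$, put $w$ in $S$. At most one of $b_1,b_2$ is outside $S$, because at most one atom is true.
- Otherwise put $w,b_1,b_2$ outside $S$. This may make a wire backward, but such a wire has defect zero.

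In both cases no spoke is backward and at most one is forward. Send $2L$ units from $a_1$ to $w$, either directly or through $a_2$. Send them on to $b_1$, either directly or through $b_2$. Choose the route so that it uses the forward spoke if there is one, and split the flow equally among parallel arcs.

That spoke has defect 1. Each arc of the second row carries 0 or 2, so it has defect 1 wherever its ends lie. All other defects are zero. The cost is 1.

Suppose that the instance is negative, and consider a solution $(f,S)$. A forward wire has defect $\beta$. If there is no forward wire, some clause has $a_1,a_2\in S$ and $b_1,b_2\notin S$. Then either both spokes entering $w$ or both spokes leaving $w$ are forward. Each of these pairs carries $2L$ in total, since the wires carry nothing. So some forward spoke carries at most $L$ and has defect at least $L+1=\beta$. □

In particular, if each bound may move by at most 1, deciding whether partial data have an explanation is NP-hard. For exact data the corresponding test takes linear time [6].

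Partial data also reverse the comparison of the norms made in [6]. Consider (2) with the objective $\|(l-\bar l,\ c-\bar c)\|_p$.

**Corollary 5.5** (other norms). *Let $p$ be a fixed positive integer or $\infty$. The $l_p$ version of (2) can be approximated in polynomial time within $\beta^{1-1/p}$. In particular it is solved exactly for $p=1$. For $p>1$ and $\varepsilon>0$, ratio $m^{1-1/p-\varepsilon}$ is NP-hard.*

*Proof.* For $p=\infty$ the algorithm is that of Theorem 3.1(b). For finite $p$, replace Step 2 by a minimum cut computation with the weights raised to the power $p$. As $f$ is feasible, at most one bound changes on each arc. So the returned objective value is $\min_S\|\Delta_{f,S}\|_p$.

Let $(f^*,S^*)$ come from an $l_p$-optimal explanation. By (5) and Hölder's inequality, on each bond $B$ the $l_p$ norm of $\Delta_{f,S^*}$ is at most $\beta^{1-1/p}$ times that of $\Delta_{f^*,S^*}$. Outside these bonds $\Delta_{f,S^*}\le\Delta_{f^*,S^*}$. Lemma 2.1 now gives the ratio.

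For the hardness, use the network of Theorem 5.4 with $L=q^{\lceil2/\varepsilon\rceil}$. It has $m=q(2L+10)$ arcs. The optimum is at most $(2m)^{1/p}$ in the positive case. It is at least $L+1\ge m^{1-\varepsilon/2}/10$ in the negative case. The quotient exceeds $m^{1-1/p-\varepsilon}$ for large $q$. □

## 6. Hardness when only the capacities can be modified

Now $l=\bar l=0$, and we write an explanation as $(f,\bar c)$. The backward arcs of its cut must carry no flow at all. One network will give all the results of this section.

A *ladder* of depth $d$ has layers $0,\dots,d$, each an ordered pair of nodes. Consecutive layers are joined by all four arcs from the earlier layer to the later one, each of capacity 1. These four arcs form a *step*. A step consists of two perfect matchings, the *straight* one and the *crossed* one.

Take the frame with $K=2$ and integers $L,d\ge1$. For each clause add two nodes $w,w'$ and

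- the arcs $(s,b_1)$, $(s,b_2)$, $(w,w')$, $(a_1,t)$, $(a_2,t)$, each of capacity $L$;
- $L$ ladders with first layer $(b_1,b_2)$ and last layer $(w,t)$;
- $L$ ladders with first layer $(w',s)$ and last layer $(a_1,a_2)$.

All ladders have depth $d$ and their own arcs and inner nodes. We call $(w,w')$ the *central arc* of the clause. The network has $m=q(8dL+9)$ arcs, and we put $W=2^{m+1}$.

A *setting* chooses one of the two matchings in every step. Its flow is $L$ on the five arcs listed first, 1 on the chosen ladder arcs, and 0 elsewhere. This flow is feasible.

**Lemma 6.1** (explanations in the ladder network).

*(a) If the instance is positive, each clause $C$ has a bit $\gamma_C$ with the following property. Take any setting in which, for every $C$, the number of crossed steps in each ladder of $C$ has parity $\gamma_C$. Then its flow is maximum for some capacities $c^*$ with $\|c^*-c\|_\infty\le1$ and $c^*=W$ on the wires.*

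*(b) If the instance is negative, every explanation $(f,\bar c)$ has $f=\bar c$ on some wire or $f=0$ on some central arc.*

*Proof.* (a) Start from the cut $S$ of Lemma 5.2(a). In the clause $C$ choose $j$ such that the $j$-th atom is false, and let $\gamma_C=j-1$. Put $w$ and $w'$ on the common side of $a_j$ and $b_j$.

In each ladder the chosen arcs form two disjoint paths that cover its nodes. By the parity condition, in the first group of ladders they lead from $b_j$ to $w$ and from $b_{3-j}$ to $t$. In the second group they lead from $w'$ to $a_j$ and from $s$ to $a_{3-j}$. None of these paths starts outside $S$ and ends inside $S$. Put the inner nodes of each path on the side of its first node.

Now no arc with positive flow is backward. Ladder arcs have defect at most 1, and all other arcs have defect zero. Lemma 2.1 gives $c^*$.

(b) Let $S$ certify the maximality of $f$. A forward wire has $f=\bar c$. If there is none, some clause has $a_1,a_2\in S$ and $b_1,b_2\notin S$.

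Suppose that the central arc of this clause carries flow. Follow positive flow backwards from $w$ and forwards from $w'$ through the ladders. By the balance conditions we obtain a path from $\{b_1,b_2\}$ to $\{a_1,a_2\}$ with positive flow on every arc. This path contains a backward arc, a contradiction. □

**Theorem 6.2** (thresholds for the capacity model).

*(a) For fixed $\theta$ and $\varepsilon>0$, it is NP-hard to approximate NIMF∞ within $m^{1-\varepsilon}$, even when $h$ is a feasible flow.*

*(b) It is NP-hard to approximate PIMF∞ within $2^m$, even when $\beta=2$ and a solution is known to exist.*

*Proof.* (a) Take $d=1$ and $L=q^{\lceil2/\varepsilon\rceil}$. Let $h$ be the average of the flows of all settings, so that $h=1/2$ on the ladder arcs. In the positive case Lemma 6.1(a) gives cost at most $\max\{1,1/(2\theta)\}$.

In the negative case consider an explanation of cost $z$. A central arc with $f=0$ gives $\theta z\ge L$. A wire with $f=\bar c$ gives $(1+\theta)z\ge W\ge L$. Thus $z\ge L/(1+\theta)$. Since $L\ge m^{1-\varepsilon/2}/17$, the gap exceeds $m^{1-\varepsilon}$ for large $q$.

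(b) Take $d=L=1$. Observe the flow value and all arcs outside the ladders, with the readings common to all settings. The blocks of $U$ that have edges are cycles of length four, so $\beta=2$. Any setting, together with the cut $\{s\}$, gives a solution.

In the positive case the optimum is at most 1. In the negative case every central arc must carry 1, so some wire has $\bar c=f=0$. The cost is then at least $W=2^{m+1}$. □

We turn to random errors. A network with nominal capacities $c$ is given. There are unknown true capacities $c^*$ with $\|c^*-c\|_\infty\le1$, and an unknown maximum flow $f^*$ for $c^*$. The readings are

$$h=f^*+\xi,\tag{6}$$

where the errors $\xi(e)$ are independent. Their common law is either uniform on $\{-1,0,1\}$ or standard normal. In the normal case the readings are rounded to multiples of $2^{-m}$.

Put $M=\max\{1,\|h-f^*\|_\infty\}$. For the first law $M=1$. For the second, $M=O(\sqrt{\log m})$ with probability at least $1-1/m$.

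**Theorem 6.3** (independent errors). *Consider the model (6) with either law.*

*(a) An explanation with $\|f-f^*\|_\infty\le2M$ and $\|\bar c-c^*\|_\infty\le2M$ can be found in exponential time. One with both errors $O(mM)$ can be found in polynomial time.*

*(b) Let $0<\varepsilon<1$. Unless NP = RP, no randomized polynomial time algorithm returns, for all $G,c^*,f^*$ and with probability at least $2/3$, an explanation such that*

$$\|f-f^*\|_\infty\le m^{1-\varepsilon}\quad\text{and}\quad\|\bar c-c^*\|_\infty\le2^m.\tag{7}$$

*Proof.* (a) The pair $(f^*,c^*)$ has cost at most $M$ in NIMF∞ with $\theta=1$. Solving one linear program for each cut gives an explanation of cost at most $M$. Theorem 3.1(c) gives one of cost $O(mM)$. Both claims follow by the triangle inequality.

(b) We shall generate the readings of a true maximum flow, up to a small statistical error, without knowing an assignment.

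Let $\mu_0$ and $\mu_1$ be the laws, before rounding, of the four readings of a straight step and of a crossed step. Their total variation distance $\tau$ is a constant less than 1. Indeed, for the discrete law both give positive probability to the zero vector, and for the normal law both have positive densities.

Build the ladder network with $L=q^{\lceil2/\varepsilon\rceil}$ and with the least $d$ such that $qL\tau^d\le1/10$. Then $m=O(L^{1+\varepsilon/2}\log L)$, so $m^{1-\varepsilon}<L$ for large $q$.

Let $\mathcal Q$ be the law of the readings when each step is straight or crossed according to an independent fair coin. Within total variation distance $1/100$, this law can be sampled in polynomial time.

Suppose that the instance is positive. Let $\mathcal P$ be the law of the readings when the coins of each ladder are conditioned on the parity $\gamma_C$ of Lemma 6.1(a). By that lemma, $\mathcal P$ is a mixture of laws of the form (6). For one ladder of parity $\gamma$ the law of the readings is

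$$
2^{-d}\sum_{y\in\{0,1\}^d}\bigl(1+(-1)^{\gamma+y_1+\dots+y_d}\bigr)\,\mu_{y_1}\otimes\dots\otimes\mu_{y_d}
=\Bigl(\frac{\mu_0+\mu_1}{2}\Bigr)^{\otimes d}+(-1)^\gamma\Bigl(\frac{\mu_0-\mu_1}{2}\Bigr)^{\otimes d}.
$$

The first term on the right is the law of this ladder under $\mathcal Q$. The second has $L^1$ norm $\tau^d$. So the two laws of a ladder are at total variation distance $\tau^d/2$.

Under both $\mathcal P$ and $\mathcal Q$, the $2qL$ ladders and the remaining readings are mutually independent, and the remaining readings have the same law. Rounding cannot increase the distance. Hence $\mathcal P$ and $\mathcal Q$ are at distance at most $qL\tau^d\le1/10$.

Assume now that an algorithm as in (b) exists. Sample $h$ from $\mathcal Q$ and run the algorithm up to its time bound. Accept if its output is an explanation with $f<\bar c$ on every wire and $f>0$ on every central arc. This can be checked in polynomial time.

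By Lemma 6.1(b), a negative instance is never accepted. For a positive instance with readings drawn from $\mathcal P$, every output satisfying (7) passes the test. Indeed, a central arc has $f\ge L-m^{1-\varepsilon}>0$, and a wire has $f<L\le2^m\le\bar c$. So with the sampled readings a positive instance is accepted with probability at least

$$\frac23-\frac1{10}-\frac1{100}>\frac12 .$$

By Lemma 5.1, NP = RP. □

## 7. Conclusion

When both bounds may change, repairing the data and then solving the exact inverse problem is the best polynomial time method in the worst case, unless P = NP. Its ratios are $1+2\theta$ for arbitrary readings, $1+\theta$ for readings that form a flow, and $\beta$ for partial data as defined in (2). The last ratio also indicates where to measure: the unobserved arcs should contain no large bond.

When only the capacities may change, the flow must vanish exactly on the backward arcs of a cut, and this makes the problem much harder. Partial data admit no ratio $2^m$ unless P = NP. With independent errors of unit scale, unless NP = RP, polynomial time algorithms have worst-case flow error $m^{1-o(1)}$, although the same readings suffice for error $O(\sqrt{\log m})$.

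Our reductions use general networks. Whether planar networks admit better ratios remains open.

## References

[1] R.K. Ahuja, T.L. Magnanti and J.B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, Englewood Cliffs, NJ (1993).

[2] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM* **45** (1998) 501–555.

[3] A. Aswani, Z.-J. Shen and A. Siddiq, Inverse optimization with noisy data, *Oper. Res.* **66** (2018) 870–892.

[4] T.C.Y. Chan, R. Mahmood and I.Y. Zhu, Inverse optimization: theory and applications, *Oper. Res.* **73** (2025) 1046–1074.

[5] S. Chari, C.S. Jutla, J.R. Rao and P. Rohatgi, Towards sound approaches to counteract power-analysis attacks, in *CRYPTO '99*, *Lect. Notes Comput. Sci.* **1666** (1999) 398–412.

[6] A. Deaconu, The inverse maximum flow problem considering $l_\infty$ norm, *RAIRO-Oper. Res.* **42** (2008) 401–414.

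[7] U. Feige, A threshold of $\ln n$ for approximating set cover, *J. ACM* **45** (1998) 634–652.

[8] H.N. Gabow and R.E. Tarjan, Algorithms for two bottleneck optimization problems, *J. Algorithms* **9** (1988) 411–417.

[9] E. Gassner, The partial inverse minimum cut problem with $L_1$-norm is strongly NP-hard, *RAIRO-Oper. Res.* **44** (2010) 241–249.

[10] C. Heuberger, Inverse combinatorial optimization: a survey on problems, methods, and results, *J. Combin. Optim.* **8** (2004) 329–361.

[11] R. Raz, A parallel repetition theorem, *SIAM J. Comput.* **27** (1998) 763–803.

[12] C. Yang, J. Zhang and Z. Ma, Inverse maximum flow and minimum cut problems, *Optimization* **40** (1997) 147–170.

[13] *On the complexity of partial inverse problems*, preprint, arXiv:2612.35701 (2026).
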